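# Transitivity of the Generalized Turing Test without Statistical Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Generalized Turing Test (GTT) of Mitropolsky et al., $A\ge B$ means that $B$ cannot tell an imitating $A$ from a copy of itself. Their transitivity theorem for $A\ge B\ge C$ requires $B$'s imitation of $C$'s distinguisher to be statistically close to the original in every context, and they ask for weaker assumptions. We prove a stronger theorem, which remains informative even when this worst-case distance is maximal. We then remove the assumption for distinguishers that sometimes *reverse roles* and let the interlocutor ask the questions. For distinguishers that make the best use of their transcripts, we obtain a sharp transitivity bound and a *coverage* condition that is necessary and sufficient up to constants. For distinguishers that check replies against their own behavior, we obtain a partial order on Turing classes, and every finite partial order occurs. None of the bounds depends explicitly on the number of rounds.

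## 1 Introduction

Turing (1950) proposed judging a machine by whether an interrogator can tell it from a person. Mitropolsky, Neumarker, Rimoldi, Hong and Poggio (2026) let arbitrary agents play this game. They write $A\ge_\epsilon B$ when $B$ has advantage at most $\epsilon$ in separating an imitating $A$ from another $B$. Their main theorem says that $A\ge_\alpha B\ge_\beta C$ implies $A\ge_\epsilon C$ with

$$\epsilon=\alpha/\zeta+\beta+\delta+\gamma. \tag{1}$$

Here $\zeta$ is the probability that $B$ tests its interlocutor by making it imitate $C$, and $\delta$ accounts for nested instructions. The term $\gamma$ bounds the statistical distance between $C$'s distinguisher and $B$'s imitation of it. It is a worst case over all contexts, so one context that no game ever reaches can make (1) vacuous. The authors leave transitivity under weaker assumptions as an open question.

**We show that closeness in every context is unnecessary.** In Section 3.1, under the same hypotheses, we replace $\gamma$ by

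$$\min\{\gamma,\ \sigma+\gamma\alpha^*/\zeta\}.$$

The quantity $\sigma$ compares the two distinguishers only in conversations with $B$-as-$C$. The *hindsight advantage* $\alpha^*$ is the advantage $B$ would have against $A$ if it drew the best verdict from its own transcripts.

Can the game itself control $\sigma$? It can if $C$, with probability $\eta$, hands the distinguisher's role to its interlocutor. In Section 3.2, **we prove transitivity with no assumption on $\gamma$**, with error $\alpha^*/\zeta+(1+1/\eta)\beta^*+\delta$, where $\beta^*$ is $C$'s hindsight advantage against $B$. In Section 3.3, **we characterize transitivity of the hindsight advantage** by how well $B$'s questions cover those of $C$.

What if a distinguisher cannot find the best verdict? In Section 3.4, **we prove transitivity for agents that only check replies against their own behavior**. This gives a Turing ordering for the original comparator. Finally, Section 3.5 gives examples that attain our bounds or match their order.

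## 2 Related Work

The closest work is Theorem 3 of Mitropolsky et al. (2026), which to our knowledge is the only previous transitivity theorem for this comparator. The GTT, Turing recursion and the hybrid argument that opens our proof of Theorem 1 are theirs. Rimoldi et al. (2026) subsequently used a one-round GTT as a training reward, in an empirical study.

Testing a machine in the role of judge goes back to the inverted Turing test of Watt (1996) and the meta-Turing test of Walsh (2017). We use that idea inside a single GTT. Analyzing a game through its optimal discriminator is familiar from GANs (Goodfellow et al., 2014). Our coverage condition is an interactive analogue of the coverage profile of Chen et al. (2025).

Our proofs factor the probability of a transcript into one term per party, as in the cut-and-paste lemma of communication complexity (Bar-Yossef et al., 2004). Maurer, Pietrzak and Renner (2007) bound the advantage against certain combined systems by twice the product of two worst-case advantages. Lemma 2 also has a product term, but one of its factors is measured in a single specified interaction.

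## 3 Theory of Transitivity for the GTT

A conversation takes place between an *interrogator*, who speaks first, and a *respondent*. Messages are finite strings. The interrogator ends the conversation with a verdict, 1 (accept) or 0 (reject). Where verdicts matter, we assume the games in question end with probability one. Write $\langle J,x\rangle$ for the probability that interrogator $J$ accepts respondent $x$.

Let $X[m]$ be the agent $X$ with instruction $m$ at the start of its context. Instructions are ordinary text, and none is a prefix of another. Let $\iota_Y$ be the instruction to imitate $Y$, delivered as a prefix of the next message, and let $\mathsf j$ be the distinguisher instruction. Put

$$X_Y=X[\iota_Y],\qquad X_{YZ}=(X_Y)_Z,\qquad J_X=X[\mathsf j].$$

A respondent that is sent $\mathsf j$ starts asking questions, and announces its verdict as an ordinary message.

The first two definitions are those of Mitropolsky et al.

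**Definition 1 (Turing Comparator).** Let $d(A,B)=\frac12\big(\langle J_B,B\rangle-\langle J_B,A_B\rangle\big)$. We write $A\ge_\epsilon B$ if $d(A,B)\le\epsilon$.

**Definition 2.** $B$ is *$\zeta$-Turing-recursive with respect to $C$* if $J_B$ begins with a private coin toss and, with probability at least $\zeta$, runs $J_{B_C}$ with $\iota_C$ prefixed to its first question.

For a history $h$, let $J(h)$ be the product of the conditional probabilities of the interrogator's moves in $h$. Define $x(h)$ likewise for the respondent. The conversation passes through $h$ with probability $J(h)x(h)$. Let $T_n$ consist of the histories of $n$ moves and the shorter histories that end in a verdict. Set

$$\Delta_n(J;x,y)=\sum_{\tau\in T_n}J(\tau)\,(x(\tau)-y(\tau))_+,\qquad 
\Delta_n(J,K;x)=\sum_{\tau\in T_n}(J(\tau)-K(\tau))_+\,x(\tau).$$

These are the total variation distances caused by changing the respondent and the interrogator, respectively. They are symmetric in the two parties compared and nondecreasing in $n$. We write $\Delta$ for their limits.

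**Definition 3 (Hindsight advantage).** Let $d^*(A,B)=\frac12\Delta(J_B;B,A_B)$. The *regret* of $B$ against $A$ is $d^*(A,B)-d(A,B)\ge0$.

Thus $d^*$ is the largest advantage $B$ can obtain by keeping its questions and changing only its verdict. It depends only on conversations that occur in the game.

For a triple $A,B,C$ we abbreviate

$$a=A_{BC},\quad b=B_C,\quad c=C,\quad J=J_C,\quad K=J_{B_C},\quad \alpha^*=d^*(A,B),\quad\beta^*=d^*(B,C).$$

All error parameters are nonnegative. Neither $A\ge B$ nor $B\ge C$ involves $A_C$, so some hypothesis must link $A_C$ to $A_{BC}$. We use the following consequence of the assumption made by Mitropolsky et al.:

$$d(A,C)\le d(A_B,C)+\delta. \tag{P}$$

### 3.1 Paying Only for Contexts That Occur

The *judging distance* $\gamma(J,K)$ is the largest total variation distance between the remainder of a conversation led by $J$ and one led by $K$. The supremum is over all respondents and all starting histories $h$ with $J(h)K(h)>0$. It is always at most 1.

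The statistical hypothesis behind (1) is imposed in every context, and the proof of (1) applies it to whole conversations. We therefore read that hypothesis as a bound on the judging distance.

**Theorem 1.** *Suppose $A\ge_\alpha B\ge_\beta C$ and (P) holds. Suppose $B$ is $\zeta$-Turing-recursive with respect to $C$ and, outside the recursive branch, does no worse against $A$ than random guessing. Let $\gamma=\gamma(J,K)$ and $\sigma=\Delta(J,K;b)$. Then*

$$A\ge_\epsilon C,\qquad \epsilon=\frac\alpha\zeta+\beta+\delta+\min\Big\{\gamma,\ \sigma+\frac{\gamma\,\alpha^*}{\zeta}\Big\}.$$

The first entry of the minimum recovers (1), and it uses closeness only from the empty context. The second can be arbitrarily small when $\gamma=1$. In particular, if $\sigma=0$, the extra error is at most a *product*: it is small if either $\gamma$ or $\alpha^*/\zeta$ is small.

The difficulty is that $A$ may steer the conversation to places where $J$ and $K$ disagree. Comparing $a$ with $b$ one reply at a time would lose a factor depending on the number of rounds. The next lemma avoids that loss.

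**Lemma 2 (Transfer).** *For any interrogators $J,K$ and respondents $a,b$,*

$$\Delta(J,K;a)\le\Delta(J,K;b)+\gamma(J,K)\,\Delta(K;a,b).$$

The proof charges each divergence between $a$ and $b$ for the most damage any respondent could do from that point on. All proofs are in Appendix B.

### 3.2 Judging the Judge

An ordinary GTT tests how $B$-as-$C$ answers questions. Recursion relies on how it asks them. We let $C$ test this too.

**Definition 4.** $C$ is *$\eta$-reversing* if $J_C$ begins with a private coin toss and, with probability at least $\eta$, does the following. It sends $\mathsf j$, and then answers as a fresh instance of $C$ until the interlocutor announces a verdict. Its own verdict is unrestricted.

This is a property of $C$ alone, and it only requires $C$ to run itself.

**Theorem 3.** *Suppose $B$ is $\zeta$-Turing-recursive with respect to $C$, and $C$ is $\eta$-reversing. Then $\sigma\le2(1/\eta+\gamma)\beta^*$, and for every $A$,*

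$$d^*(A_B,C)\le\frac{\alpha^*}{\zeta}+\Big(1+\frac1\eta\Big)\beta^*.$$

*Consequently, if (P) holds and $A\ge_\alpha B\ge_\beta C$ with regrets $\rho_B$ and $\rho_C$, then*

$$A\ge_\epsilon C,\qquad \epsilon=\frac{\alpha+\rho_B}{\zeta}+\Big(1+\frac1\eta\Big)(\beta+\rho_C)+\delta.$$

Both the statistical hypothesis and the hypothesis on the non-recursive branch are gone.

Must a distinguisher know its imitator in advance to attain $d^*$? In two natural variants of the GTT it need not. The two rules below are standard: the first is the acceptance rule of speculative sampling (Leviathan et al., 2023), and the second is majority voting on discrete data (Devroye et al., 1996).

**Proposition 4.** *Keep $B$'s questions fixed and replace only its final verdict.*

1. *Suppose the probability $x(\tau)$ with which the interlocutor generated its replies is disclosed at the end. Accepting with probability $\min\{1,B(\tau)/x(\tau)\}$ gives advantage exactly $d^*(A,B)$ against every $A$.*
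2. *Suppose the game is repeated with fresh interlocutors, and the correct answer is revealed each time. Accept a transcript if it has so far come from $B$ at least as often as from the imitator. The advantage converges almost surely to $d^*(A,B)$.*

Iterating Theorem 3 along a chain multiplies its constants. A direct argument gives linear growth.

**Proposition 5.** *Let $A_0,\dots,A_k=C$ be agents. Put $x_i=(A_i)_C$ for $i<k$ and $x_k=C$, and suppose $x_1,\dots,x_k$ are $\eta$-reversing. For $0<i<k$, suppose $A_i$ is $\zeta$-Turing-recursive with respect to $C$, and that $(A_{i-1})_{A_iC}=x_{i-1}$. Then*

$$d^*(A_0,C)\le\frac{1+1/\eta}{\zeta}\sum_{i=1}^k d^*(A_{i-1},A_i).$$

### 3.3 What Does Transitivity Require?

So far our conditions are sufficient. For the hindsight advantage we can also identify a necessary one. If $h$ ends with a question, let $\iota_Ch$ be $h$ with $\iota_C$ prefixed to its first question.

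**Definition 5 (Coverage).** Such a history is *$\zeta$-uncovered* if $J_B(\iota_Ch)<\zeta J_C(h)$. Let $\pi(\zeta)$ be the probability that the conversation between $J_C$ and $B_C$ passes through a $\zeta$-uncovered history.

**Theorem 6.** *Let $B\neq C$ be arbitrary agents.*

1. *For every $\zeta>0$ and every $A$, we have $d^*(A_B,C)\le d^*(A,B)/\zeta+\beta^*+\pi(\zeta)/2$.*
2. *Let $L>0$. Suppose $d^*(A,C)\le L\,d^*(A,B)+\kappa$ for every $A$ with $A_C=A_{BC}$. Then $\beta^*\le\kappa$ and $\pi(1/(2L))\le4\kappa$.*

Whenever a transitivity bound with constants $(L,\kappa)$ holds for a pair $B,C$, part 1 therefore proves one with constants $(2L,3\kappa)$. Part 2 is also a converse to Turing recursion: $B$ has to send $\iota_C$ and then ask $C$'s questions sufficiently often.

### 3.4 Agents That Check Themselves

We now return to the original one-shot GTT and make no assumption about regret. Fix a distribution $\mu$ on finite strings, called *seeds*. Let $\mathsf j_s$ be the instruction to act as distinguisher using seed $s$.

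**Definition 6.**

- $X$ is *seeded* if every $X[\mathsf j_s]$ is deterministic and $J_X$ behaves as $X[\mathsf j_s]$ with $s\sim\mu$.
- A seeded $X$ is *$\eta$-auditing* if, with probability at least $\eta$, $J_X$ runs the following *audit*. It sends $\mathsf j_s$ with $s\sim\mu$, answers as a fresh $X$ while the interlocutor follows $X[\mathsf j_s]$, and rejects if the interlocutor ever departs from it.
- For $M\ge1$, $X$ is *$M$-vigilant* if $J_X$ rejects every transcript $\tau$ with $X(\tau)<1/M$.

Each property concerns a single agent. For a language model, vigilance is a threshold on the log-likelihood that it assigns to the replies. An agent whose replies use at most $\log_2M$ fair coins can be $M$-vigilant without ever rejecting itself.

Vigilance does not force statistical closeness, even in the games that are played. An imitator that always picks the same one of $M$ equally likely answers passes the check.

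Let $r(A,B)$ be the probability that $J_B$ rejects $A_B$. If $B$ never rejects its own instances, then $r(A,B)=2d(A,B)$.

**Theorem 7.** *Suppose $B$ is $\zeta$-Turing-recursive with respect to $C$, $B_C$ is seeded, $C$ is $\eta$-auditing, and $B$ and $C$ are $M$-vigilant. Then for every $A$,*

$$r(A_B,C)\le\frac{r(A,B)}{\zeta}+M\Big(1+\frac1\eta\Big)r(B,C).$$

*In particular, suppose $B$ and $C$ never reject their own instances and (P) holds. Then $A\ge_\alpha B\ge_\beta C$ implies*

$$A\ge_\epsilon C,\qquad\epsilon=\alpha/\zeta+M(1+1/\eta)\beta+\delta.$$

**Corollary 8.** *Consider a set of agents in which every pair $B\neq C$ satisfies the hypotheses of Theorem 7. Suppose each agent always accepts its own instances and ignores the instruction to imitate itself. Suppose (P) holds with $\delta=0$ whenever $A\ge_0B\ge_0C$. Then $\ge_0$ is reflexive and transitive, so it partially orders the Turing classes.*

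*Every finite partial order arises in this way, from agents with $\gamma(J_C,J_{B_C})=1$ for all $B\ne C$.*

For these agents, (1) gives no information about any triple of distinct agents.

### 3.5 How Tight Are the Bounds?

**Proposition 9.** *Take all parameters rational, with $\zeta,\eta\in(0,1)$.*

1. *Theorem 1 can hold with equality when $\sigma=\gamma$, for all sufficiently small $\alpha,\beta,\gamma,\delta$. It can also hold with equality when $\alpha=\sigma=0$, for every $\gamma\in[0,1]$ and all sufficiently small $\beta,\delta$ and $\alpha^*>0$.*
2. *The transitivity bound of Theorem 3 can hold with equality, with $\rho_B=\rho_C=\delta=0$, for all sufficiently small $\alpha,\beta$.*
3. *Neither reversal nor the regret term $\rho_B$ can be omitted from Theorem 3. Without reversal, $\alpha^*=\beta^*=\delta=0$ is compatible with $d(A,C)=1/2$. With reversal, $\alpha=\beta^*=\delta=0$ is compatible with $d(A,C)=(1-\eta)/2$.*
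4. *For integer $M$, the coefficient of $\beta$ in Theorem 7 cannot be smaller than $(1-\eta)M/\eta$.*

Part 3 also shows that $\gamma$ cannot be deleted from (1) without some replacement hypothesis.

## 4 Discussion and Future Work

Transitivity depends on whether an imitator inherits its target's ability to judge, and role reversal makes that ability part of the test. On the theoretical side, it remains to find a comparably simple characterization of transitivity for arbitrary verdict rules. It would also be useful to identify natural conditions under which the factor $M$ disappears. On the empirical side, reversal needs only a change to the distinguisher's prompt, so its effect on transitivity among language models can be measured directly.

## Appendix A: Limitations

Theorem 1 implies the earlier theorem. Theorems 3 and 7 use different hypotheses, which the earlier ones do not imply. In particular, small hindsight advantage means that the transcript distributions in the games played are close, which is stronger than small advantage. Theorem 7 avoids this requirement, but $M$ can be exponential in the number of coins used in replies. Conclusions about $A_C$ still need a condition such as (P). We report no experiments and do not claim that current language models recurse, reverse roles or audit.

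## Appendix B: Proofs

We write $h\succeq g$ when $h$ extends $g$, and omit arguments of weights when they are clear. If the interrogator moves at $h$, then $\sum_mJ(hm)=J(h)$ and $x(hm)=x(h)$. If the respondent moves, then $J(hm)=J(h)$ and $\sum_mx(hm)=x(h)$.

An initial private coin toss mixes weights linearly, and $\Delta(J;x,y)$ is linear and nonnegative in $J$. It is therefore at least the probability of any one branch times the distance in that branch. In $B$'s recursive branch, $K$ speaks to $b$ or to $a$. Hence Turing recursion gives

$$\Delta(K;a,b)\le2\alpha^*/\zeta. \tag{2}$$

In the reversing branch of an agent $X$, an interlocutor $Y$ acts as $J_Y$ and interrogates a fresh $X$. That whole conversation is part of the transcript. Hence, if $X$ is $\eta$-reversing,

$$\Delta(J_X,J_Y;X)\le\Delta(J_X;X,Y)/\eta. \tag{3}$$

### B.1 Proof of Lemma 2

Fix $n$, consider only histories of at most $n$ moves, and put $\gamma=\gamma(J,K)$. Let $e=(a-b)_+$ and $f=(b-a)_+$, as functions of the history. At a history $h\notin T_n$ where the respondent moves, define

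$$\lambda(h)=\sum_me(hm)-e(h)=\sum_mf(hm)-f(h).$$

The two expressions agree because $e-f=a-b$ is additive over replies. Also $\lambda(h)\ge0$, by subadditivity of the positive part. Set $\lambda=0$ elsewhere.

Call a nonnegative function $W$ *decreasing* if $\sum_mW(hm)\le W(h)$ where the interrogator moves, and $W(hm)\le W(h)$ for all $m$ where the respondent moves. Call it *increasing* if the reverse inequalities hold. For decreasing $W$, $u\in\{e,f\}$ and $h\notin T_n$,

$$\sum_mW(hm)u(hm)\le W(h)u(h)+W(h)\lambda(h).$$

Backward induction then gives, for every history $g$,

$$\sum_{\tau\in T_n,\ \tau\succeq g}W(\tau)u(\tau)\le W(g)u(g)+\sum_{h\succeq g}W(h)\lambda(h). \tag{4}$$

For increasing $W$ the inequality is reversed. An interrogator's weight is both increasing and decreasing, and $u$ vanishes at the empty history. Thus

$$\sum_hK(h)\lambda(h)=\Delta_n(K;a,b), \tag{5}$$

and the same holds for any other interrogator.

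Let $D=(K-J)_+$. This function is increasing, so

$$\sum_{T_n}Df\ge\sum_hD(h)\lambda(h). \tag{6}$$

Next define

$$V(h)=\sup_x\sum_{\tau\in T_n,\ \tau\succeq h}D(\tau)\,x(\tau\mid h),$$

where $x$ ranges over respondent strategies starting at $h$. We have $V=D$ on $T_n$. Where the respondent moves, $V(hm)\le V(h)$, since it may play $m$. Where the interrogator moves, $V(h)=\sum_mV(hm)$, since the respondent can choose its strategy separately after each $m$. So $V$ is decreasing, and

$$\sum_{T_n}De\le\sum_hV(h)\lambda(h). \tag{7}$$

We claim that

$$V(h)\le D(h)+\gamma K(h). \tag{8}$$

If $K(h)=0$, then $V(h)=0$. If $J(h)=0$, then $V(h)\le K(h)=D(h)$. Otherwise, for $\tau\succeq h$,

$$K(\tau)-J(\tau)=\big(K(h)-J(h)\big)J(\tau\mid h)+K(h)\big(K(\tau\mid h)-J(\tau\mid h)\big).$$

Take positive parts, multiply by $x(\tau\mid h)$ and sum over $\tau$. The first term contributes $D(h)$. The second contributes at most $\gamma K(h)$, by the definition of the judging distance. This proves (8).

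Since $D,V\le K$, all the sums above are finite by (5). Combining (5)–(8),

$$\Delta_n(J,K;a)-\Delta_n(J,K;b)=\sum_{T_n}De-\sum_{T_n}Df\le\sum_h\big(V(h)-D(h)\big)\lambda(h)\le\gamma\,\Delta_n(K;a,b).$$

Let $n\to\infty$. ∎

### B.2 Proof of Theorem 1

The non-recursive branch has nonnegative advantage, so $\langle K,b\rangle-\langle K,a\rangle\le2\alpha/\zeta$. Therefore

$$\begin{aligned}
2d(A_B,C)&=\big(\langle J,c\rangle-\langle J,b\rangle\big)+\big(\langle J,b\rangle-\langle K,b\rangle\big)+\big(\langle K,b\rangle-\langle K,a\rangle\big)+\big(\langle K,a\rangle-\langle J,a\rangle\big)\\
&\le2\beta+\sigma+2\alpha/\zeta+\Delta(J,K;a).
\end{aligned}$$

Both $\sigma$ and $\Delta(J,K;a)$ are at most $\gamma$. Lemma 2 and (2) also give $\Delta(J,K;a)\le\sigma+2\gamma\alpha^*/\zeta$. Hence

$$\sigma+\Delta(J,K;a)\le2\min\{\gamma,\ \sigma+\gamma\alpha^*/\zeta\}.$$

Divide by 2 and apply (P). ∎

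### B.3 Proof of Theorem 3

We have $\Delta(J;c,b)=2\beta^*$, and (3) gives $\Delta(J,K;c)\le2\beta^*/\eta$. Apply Lemma 2 to the respondents $b,c$, with $J$ and $K$ exchanged:

$$\sigma\le\Delta(J,K;c)+\gamma\,\Delta(J;b,c)\le2(1/\eta+\gamma)\beta^*.$$

For the second claim, write $J=(J-K)_++\min(J,K)$. The quantity $(c-a)_+$ is at most $c$, and also at most $(c-b)_++(b-a)_+$. So at every history,

$$J\,(c-a)_+\le(J-K)_+\,c+J\,(c-b)_++K\,(b-a)_+.$$

Sum over $T_n$, let $n\to\infty$ and use (2):

$$2d^*(A_B,C)\le2\beta^*/\eta+2\beta^*+2\alpha^*/\zeta.$$

The last claim follows from (P), $d\le d^*$, $\alpha^*\le\alpha+\rho_B$ and $\beta^*\le\beta+\rho_C$. ∎

### B.4 Proof of Proposition 4

Let $P$ and $Q$ be the transcript distributions with interlocutors $B$ and $A_B$. Both are supported on a countable set.

The first rule always accepts $B$. It accepts $A_B$ with probability $\sum_\tau\min\{P(\tau),Q(\tau)\}=1-2d^*(A,B)$.

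For the second rule, fix $\tau$ with $P(\tau)\ne Q(\tau)$. By the strong law of large numbers, the rule almost surely ends up accepting $\tau$ exactly when $P(\tau)>Q(\tau)$. Its advantage is $\frac12\sum_\tau(P(\tau)-Q(\tau))\mathbf 1[\tau\text{ accepted}]$. By dominated convergence, this tends to $\frac12\sum_\tau(P(\tau)-Q(\tau))_+=d^*(A,B)$. ∎

### B.5 Proof of Proposition 5

Let $K_i=J_{x_i}$ and $t_i=\Delta(K_i;x_i,x_{i-1})$. Then $t_i\le2d^*(A_{i-1},A_i)/\zeta$, by (2) for $i<k$ and by definition for $i=k$. By (3), $\Delta(K_i,K_{i-1};x_i)\le t_i/\eta$.

Define the pointwise minima $\underline K_i=\min_{l\ge i}K_l$ and $\underline x_i=\min_{l\ge i}x_l$. Then

$$\begin{aligned}
\underline K_i\underline x_i-\underline K_{i-1}\underline x_{i-1}&=(\underline K_i-\underline K_{i-1})\,\underline x_i+\underline K_{i-1}(\underline x_i-\underline x_{i-1})\\
&\le(K_i-K_{i-1})_+\,x_i+K_i\,(x_i-x_{i-1})_+.
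\end{aligned}$$

Summing over $T_n$ and over $i$ gives $1-\sum_{T_n}\underline K_0\underline x_0\le(1+1/\eta)\sum_it_i$. Finally,

$$\Delta_n(K_k;x_k,x_0)=1-\sum_{T_n}K_k\min(x_k,x_0)\le1-\sum_{T_n}\underline K_0\underline x_0,$$

and the left side tends to $2d^*(A_0,C)$. ∎

### B.6 Proof of Theorem 6

Let $S$ be the set of $\zeta$-uncovered histories with no $\zeta$-uncovered proper prefix. Then $\pi(\zeta)=\sum_{g\in S}J(g)b(g)$.

*Part 1.* By (5), $\Delta_n(J;a,b)=\sum_hJ(h)\lambda(h)$. We split this sum in two.

If $h$ ends with a question and extends no member of $S$, then $J(h)\le J_B(\iota_Ch)/\zeta$. The weights of $A_B$ and $B$ at $\iota_Ch$ are $a(h)$ and $b(h)$, so their function $\lambda$ takes the value $\lambda(h)$ there. By (5) applied to $J_B,A_B,B$, these histories contribute at most $2d^*(A,B)/\zeta$.

For $g\in S$, the equality case of (4) gives

$$\sum_{h\succeq g}J(h)\lambda(h)\le\sum_{\tau\in T_n,\ \tau\succeq g}J(\tau)f(\tau)\le J(g)b(g).$$

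So the remaining histories contribute at most $\pi(\zeta)$. Let $n\to\infty$ and use $2d^*(A_B,C)\le\Delta(J;c,b)+\Delta(J;b,a)$.

*Part 2.* Taking $A_B=B$ and $A_C=B_C$ gives $\beta^*\le\kappa$.

Now let $\zeta=1/(2L)$. Fix a finite $S'\subseteq S$ and $\xi>0$, and put $p=\sum_{g\in S'}J(g)b(g)$. There are infinitely many messages, so some message $\bot$ satisfies $\sum_{g\in S'}J(g)\,c(g\bot)\le\xi$.

Let $A_B$ behave as $B$, except that it replies $\bot$ at each history $\iota_Cg$ with $g\in S'$ and behaves arbitrarily afterwards. Let $A_C=A_{BC}$. This defines an algorithm, because $S'$ is finite.

The conversations of $J_B$ with $B$ and with $A_B$ can be coupled to agree unless one of these histories is reached. Hence

$$2d^*(A,B)\le\sum_{g\in S'}J_B(\iota_Cg)\,b(g)\le\zeta p.$$

A conversation led by $J$ passes through some $g\bot$ with $g\in S'$ with probability $p$ against $A_C$, and at most $\xi$ against $C$. Thus

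$$p-\xi\le2d^*(A,C)\le L\zeta p+2\kappa=p/2+2\kappa.$$

So $p\le4\kappa+2\xi$. Let $\xi\to0$ and let $S'$ increase to $S$. ∎

### B.7 Proof of Theorem 7

Fix a seed $s$ in the support of $\mu$, and write $J_s=C[\mathsf j_s]$ and $K_s=B_C[\mathsf j_s]$. Follow a conversation led by $J_s$. At each history $h$ where the interrogator is to move, check these conditions in order, and stop at the first one that holds:

1. $b(h)<1/M$.
2. $c(h)<1/M$, or the next move of $J_s$ is to reject.
3. The next moves of $J_s$ and $K_s$ differ.

Let $S_i(s)$ be the set of histories at which we can stop for reason $i$. Each set is prefix-free. Each of its histories is consistent with both $J_s$ and $K_s$, since we did not stop earlier for reason 3. Every rejecting conversation passes through one of the three sets, so

$$r(A_B,C)\le\sum_{i=1}^3\ \mathbb E_s\sum_{h\in S_i(s)}a(h).$$

*Reason 1.* The inner sum is the probability that $K_s$ and $a$ reach $S_1(s)$. The corresponding conversation in $B$'s recursive branch has $B$-weight below $1/M$. Weights do not increase along a conversation, so $B$ rejects by vigilance. This term is therefore at most $r(A,B)/\zeta$.

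*Reason 2.* Here $b(h)\ge1/M$, so $a(h)\le1\le Mb(h)$. The sum $\sum_{h\in S_2(s)}b(h)$ is the probability that $J_s$ and $b$ reach $S_2(s)$. After that, $C$ rejects, either immediately or by vigilance. This term is at most $M\,r(B,C)$.

*Reason 3.* Here $c(h)\ge1/M$, so $a(h)\le Mc(h)$. The sum $\sum_{h\in S_3(s)}c(h)$ is the probability that $K_s$ and a fresh $C$ reach $S_3(s)$. At that point $K_s$ departs from $J_s$, so $C$'s audit of $B_C$ with seed $s$ rejects. Audits occur with probability at least $\eta$, so this term is at most $M\,r(B,C)/\eta$.

Adding the three terms proves the first claim. The second follows from $r=2d$ and (P). ∎

### B.8 Proof of Corollary 8

Reflexivity follows from $A_A=A$. Transitivity is trivial when $B=C$, and otherwise it is Theorem 7 with $\alpha=\beta=\delta=0$.

Let $(U,\sqsupseteq)$ be a finite partial order. Seeds are words over $U\cup\{*\}$, generated by repeatedly stopping with probability $1/2$ and otherwise appending a uniform letter. Given its first letter, the rest of a seed again has distribution $\mu$.

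For $Z,X\in U$ we define a program $P^Z_X$, to be read as "$Z$ in the role of $X$". The agent $Z$ is $P^Z_Z$. The program acts according to its first message.

- On "name?", it replies $X$.
- On $\iota_Ym$, it handles $m$ as $P^Z_Y$ if $X\sqsupseteq Y$, and as $P^Z_X$ otherwise.
- On $\mathsf j_s$ with $s$ empty, it asks "name?".
- On $\mathsf j_{*s'}$, it audits with seed $s'$.
- On $\mathsf j_{Ys'}$, it runs $P^Z_X[\iota_Y\mathsf j_{s'}]$, prefixing $\iota_Y$ to the first question.
- On $\mathsf j$, it draws $s\sim\mu$ and proceeds as on $\mathsf j_s$.

All other replies are blank. As a distinguisher, the program accepts if every reply is the one $P^Z_X$ would have given. At the first mismatch it sends the message $Z$ and then rejects. Induction on the length of the seed shows that these programs are well defined and that their tests terminate.

By construction, every program is seeded, auditing and 1-vigilant, and accepts itself. Every agent is Turing-recursive with respect to every other, and ignores the instruction to imitate itself.

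The superscript $Z$ affects behavior only after a mismatch. The same induction therefore shows that $P^{Z}_X[\mathsf j_s]$ accepts $P^{Z'}_X$, with no mismatch at any level. If $A\sqsupseteq B$, then $A_B=P^A_B$, so $d(A,B)=0$. Otherwise $A_B$ gives the wrong name, so $d(A,B)>0$. If $A\sqsupseteq B\sqsupseteq C$, then $A_{BC}=A_C$, so (P) holds with $\delta=0$.

Finally, after "name?" and a blank reply, $J_C$ sends $C$ while $J_{B_C}$ sends $B$. Their judging distance is thus 1. ∎

### B.9 Proof of Proposition 9

In every example, $J_B$ takes the recursive branch with probability exactly $\zeta$ and otherwise accepts immediately. It suffices to specify $a,b,c$ and $A_C$, where $c[\mathsf j]=J$ and $b[\mathsf j]=K$. Unless stated otherwise, $A_C=a$.

*Part 1.* Each interrogator asks one question from the table below. The agent $C$ always answers "yes".

| Question | Probability under $J$ | Probability under $K$ | $b$ | $a$ | $A_C$ |
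|---|---|---|---|---|---|
| $q_0$ | remainder | remainder | yes | yes | yes |
| $q_1$ | $2\alpha/\zeta+\sigma$ | $2\alpha/\zeta+\sigma$ | yes | no | no |
| $q_2$ | $2\beta$ | $2\beta$ | no | no | no |
| $q_3$ | $2\delta$ | $2\delta$ | yes | yes | no |
| $q_4$ | $p$ | $p$ | yes | maybe | maybe |
| $q_5$ | $\sigma$ | $0$ | yes | no | no |
| $q_6$ | $0$ | $\sigma$ | no | yes | yes |

Both accept "yes" and reject other answers, with one exception. After "maybe" to $q_4$, $K$ accepts and $J$ accepts with probability $1-\gamma$.

Reading off the table, $d(A,B)=\alpha$, $d(B,C)=\beta$ and $\Delta(J,K;b)=\sigma$, and (P) holds with equality. Moreover,

$$\alpha^*/\zeta=\alpha/\zeta+\sigma+p/2,\qquad d(A,C)=\alpha/\zeta+\beta+\delta+\sigma+\gamma p/2.$$

Take either $p=0$ and $\sigma=\gamma$, or $p>0$ and $\alpha=\sigma=0$. In both cases the judging distance is $\gamma$, and $d(A,C)$ equals the bound of Theorem 1.

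*Part 2.* Let $J$ reverse roles with probability $\eta$, ask $q_1$ with probability $p$, and otherwise ask $q_0$. After a question, it accepts exactly the answer "yes". After a reversal, it rejects exactly when the interlocutor opened with $q_2$. Let $K$ be $J$ with the opening question $q_1$ replaced by $q_2$, and with the reversing branch unchanged.

Both $b$ and $c$ answer these questions with "yes". Let $a$ behave as $b$, except that it answers "no" to an opening $q_1$, and answers "no" with probability $\theta$ to an opening $q_0$. Then

$$2d(B,C)=2\beta^*=\eta p,\qquad 2d(A,B)=2\alpha^*=\zeta(1-\eta-p)\theta,$$

$$2d(A,C)=\eta p+p+(1-\eta-p)\theta.$$

This is equality in Theorem 3. Varying $p$ and $\theta$ gives all sufficiently small $\alpha$ and $\beta$.

*Part 3.* Use the answers and verdicts of part 1, with $\gamma=1$. If $J$ always asks $q_5$ and $K$ always asks $q_0$, then $\alpha^*=\beta^*=0$ and $d(A,C)=1/2$.

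For the second claim, let $J$ reverse roles with probability $\eta$ and then accept, and let it ask $q_4$ otherwise. Give $K$ the same reversing branch and the same question, and let $a[\mathsf j]=K$. Since $C$ never says "maybe", $\beta^*=0$. Since $K$ always accepts both $a$ and $b$, $d(A,B)=0$. However, $J$ rejects $a$ with probability $1-\eta$.

*Part 4.* A seed is a list $(u_1,\dots,u_m)$ of independent uniform elements of $\{1,\dots,M\}$, whose length is $m\ge0$ with probability $(1-\eta)\eta^m$.

As a respondent, $C$ answers "pick" with a uniform element of $\{1,\dots,M\}$ and answers the next question with "yes". As a distinguisher with the empty seed, it asks "pick" and then $q_1$, and accepts exactly the replies it could have given. With seed $(u_1,\dots,u_m)$, it audits with seed $(u_1,\dots,u_{m-1})$, answers $u_m$ if asked to pick, and accepts if it sees no departure.

Let $b$ be the same program, including in its calls to itself, except that after the pick 1 it asks $q_2$ instead of $q_1$. All hypotheses of Theorem 7 hold, and neither $B$ nor $C$ rejects itself. Now $C$ can reject $b$ only if $m\ge1$ and $u_1=1$. Hence $B\ge_\beta C$ with $\beta=\eta/(2M)$.

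Let $a$ behave as $b$, except that it answers an opening "pick" with 1 and then says "no" if asked $q_1$. Then $K$ always accepts $a$, so $d(A,B)=0$. But $J$ rejects $a$ whenever $m=0$, so

$$d(A,C)\ge\frac{1-\eta}{2}=\frac{(1-\eta)M}{\eta}\,\beta. \qquad ∎$$
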